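# ONLINE ERROR ESTIMATES FOR ARBITRARY RECOVERY ALGORITHMS IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm receives $M$ measurements $u=\Phi x^*+n$, where $n$ is white Gaussian noise of known positive variance, and returns $\hat x$. Can we tell what its error was, after its execution and with no measurement held out? Existing answers either bound the error up to constant factors or require a smooth or stable algorithm. We show that no regularity is needed if the algorithm can be re-run, as a black box, on slightly degraded data.

For Gaussian $\Phi$ and a known bound on the signal-to-noise ratio, we estimate $\|\hat x-x^*\|^2$ for the original output, up to a vanishing fraction of the noise and output energies. This holds uniformly over algorithms, signals and ambient dimensions. For fixed accuracy and confidence and large $M$, a bounded number of re-runs suffices. With more re-runs the failure probability is $O(\log M/\sqrt M)$, which we prove optimal up to the logarithm. Consistency extends to iid isotropic rows of known law, under a fourth moment bound on the measurements. For an arbitrary deterministic matrix, the same method estimates $\|\Phi(\hat x-x^*)\|^2$ with no assumption on the signal.

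***Index Terms***: online performance guarantees, loss estimation, compressive sensing, algorithm selection

## 1. INTRODUCTION

Consider the measurement model

$$u=\Phi x^*+n,\qquad \Phi\in\mathbb R^{M\times N},\quad n\sim\mathcal N(0,\sigma^2I), \tag{1}$$

where $\sigma>0$ is known and $n$ is independent of $\Phi$. Write $f(x)=\|u-\Phi x\|^2$ for the data error. Different algorithms, or one algorithm with different parameters, give different answers on the same data. We would like to know which answer is best, and how good it is.

Giryes and Cevher [1] proposed to decide this *online*, that is, after execution. Suppose that $x^*$ and $\hat x$ are $K$-sparse, that $f(\hat x)\le f(x^*)$, and that $\Phi$ has unit columns and lower restricted isometry constant $\tilde\mu_{2K}$. They showed that, with high probability, $\|\hat x-x^*\|=O(\sigma\sqrt{K\log N}/\tilde\mu_{2K})$, whichever algorithm produced $\hat x$. They also observed that their bounds miss the true error by a constant factor. Good algorithms differ from each other by just such factors, so a reliable comparison needs the error itself.

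We show that the error itself can be estimated for every algorithm. Let $\Phi$ have iid $\mathcal N(0,1/M)$ entries, and let $\|x^*\|\le R$, where $R^2/(M\sigma^2)$ is a known constant. We compute a number $\hat E$ such that

$$\big|\hat E-\|\hat x-x^*\|^2\big|\le \epsilon R\,(2\|\hat x\|+R) \tag{2}$$

with probability $1-O\big(\log M/(\epsilon^4\sqrt M)\big)$.

Here $\hat x$ is the output on the complete, unmodified data. The algorithm may be discontinuous, randomized or tuned on the data, and we never inspect its code. Neither $x^*$ nor $\hat x$ has to be sparse, and $N$ is unrestricted. In particular, (2) covers hard thresholding, greedy pursuit and best subset selection, including where they fail to recover the signal.

The difficulty is that the error of an unstable algorithm on degraded data may say little about its error on the real data. We therefore use the degraded runs to learn a vector $m$ that can replace $x^*$ in inner products with the algorithm's outputs. As the degradation is gradually removed, $m$ can be wrong only a few times. The total degradation is too small to reveal which run is the real one, so $m$ is unlikely to be wrong on that run.

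Section 2 reviews earlier work and proves a lemma on Gaussian noise. Section 3 presents the procedure and its guarantees. Section 4 gives two lower bounds, and Section 5 concludes. The remaining proofs are in the appendices.

## 2. PRELIMINARIES

Earlier error estimates are of three kinds. The first holds out measurements, as in [2] and in the sample-splitting estimates of [3]. It assesses an output computed from the remaining measurements.

The second relies on regularity. Stein's formula [4] requires weak differentiability. For Gaussian $\Phi$ with $M$ proportional to $N$, consistent error estimates are known for the Lasso [5], for convex M-estimators [6] and for iterations with Lipschitz steps [7]. Many sparse recovery methods are discontinuous, and Stein's formula then misses the effect of the jumps [8]. Guarantees for leave-one-out cross-validation likewise rest on stability [9].

The third adds artificial noise [10, 11, 12]. It applies to irregular algorithms, but it targets a run on noisier data, or the expected error. These can differ greatly from the realized error: an algorithm may return a good or a bad answer according to a remote digit of $u_1$. The distinction between expected and realized error is stressed in [13].

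Our procedure combines the noise splitting of [10, 11, 12] with three other known ideas. These are mistake-driven updates for answering linear queries [14], stopping an online learner at a random time [15], and the undetectability of a slight degradation, which underlies sample amplification [16]. The counting argument is a relative of the pinning bounds of stochastic localization [17].

An *algorithm* is any measurable, possibly randomized, map from data $D=(\Phi,u)$ to a list of at most $L$ vectors in $\mathbb R^N$. A list lets us treat several methods or parameter values together. The algorithm and $x^*$ are fixed before the data are drawn, and different runs use independent coins.

Let $\mathbb E_\nu$ denote expectation under (1) with $\sigma$ replaced by $\nu$. Call the level $\nu$ *close* if $|\nu^2/\sigma^2-1|\le 1/(2\sqrt M)$.

**Lemma 1.** *If $\nu_-\le\sigma\le\nu_+$ are close, then every measurable $h\ge0$ satisfies*

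$$\mathbb E_\sigma h(D)\le 1.3\,\big(\mathbb E_{\nu_-}h(D)+\mathbb E_{\nu_+}h(D)\big).$$

*Proof.* Let $p_\nu$ be the density of $\mathcal N(0,\nu^2I)$. Given $n$, take $\nu=\nu_+$ if $\|n\|^2\ge M\sigma^2$, and $\nu=\nu_-$ otherwise. With $r=\nu^2/\sigma^2\ge 1/2$,

$$\log\frac{p_\sigma(n)}{p_\nu(n)}=\frac M2\log r-\frac{\|n\|^2}{2\sigma^2}\Big(1-\frac1r\Big)\le\frac M2\Big(\log r-1+\frac1r\Big)\le\frac{M(r-1)^2}{2r}\le\frac14 .$$

Hence $p_\sigma\le e^{1/4}(p_{\nu_-}+p_{\nu_+})$ everywhere. $\square$

## 3. ONLINE GUARANTEES

The procedure learns a substitute for a target vector $\theta$, which will be $x^*$ or $\Phi x^*$. It uses a *split*: a randomized map from data $D$ to degraded data $D'$ and a very noisy proxy $z$ for $\theta$. Each run of the algorithm supplies a set of at most $L$ unit *directions*. Given an integer $T$ and a tolerance $\tau$, the procedure is as follows.

1. Draw $J$ uniformly from $\{0,\dots,T-1\}$, and let $D_J$ be the observed data.
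2. For $j=J-1,\dots,0$, split $D_{j+1}$ into $(D_j,z_j)$.
3. Start from a vector $m_0$ determined by $D_0$. For $j=0,\dots,J-1$, run the algorithm on $D_j$ to obtain directions $V_j$. Choose $v\in V_j$ maximizing $|\langle v,z_j-m_j\rangle|$. If this maximum exceeds $3\tau/4$, set
$$m_{j+1}=m_j+\langle v,z_j-m_j\rangle v .$$
Otherwise, or if $V_j$ is empty, set $m_{j+1}=m_j$.
4. Return $m=m_J$.

This takes fewer than $T$ re-runs. Below, $0<\epsilon\le1$ and $\tau=\epsilon R$, and $c>0$ is an absolute constant.

We begin with Gaussian matrices. Given a bound $R\ge\|x^*\|$ with $R>0$, put

$$\rho=\frac{R^2}{M\sigma^2},\qquad \alpha=\frac1{4(1+\rho)\sqrt M},\qquad \gamma=e^{-\alpha/(2T)},\qquad s=\sqrt{1-\gamma^2}.$$

The split draws a fresh matrix $W$ with iid $\mathcal N(0,1/M)$ entries and returns

$$\Phi'=\gamma\Phi+sW,\qquad u'=u/\gamma,\qquad z=\Big(\Phi-\frac\gamma sW\Big)^Tu. \tag{3}$$

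The directions are the normalized nonzero outputs, and $m_0=0$. For each output $\hat x$ of the original run, we report

$$\hat E=\|\hat x\|^2-2\langle\hat x,m\rangle+\|u\|^2-M\sigma^2. \tag{4}$$

**Theorem 2.** *Let $\Phi$ have iid $\mathcal N(0,1/M)$ entries, let $\|x^*\|\le R$, and put $\Lambda=\rho\sqrt M/(1+\rho)^2$. Suppose that*

$$1\le T\le \frac{c\,\epsilon^2\Lambda}{\log(2LM)}. \tag{5}$$

*For every algorithm, with probability at least $1-24/(\epsilon^2T)$, the estimate (4) satisfies (2) for all outputs simultaneously.*

Thus $O(1/(\epsilon^2\delta))$ re-runs give confidence $1-\delta$ once $M$ is large enough. The largest admissible $T$ gives failure probability $O\big(\log(2LM)/(\epsilon^4\Lambda)\big)$.

The theorem also answers the selection question. Minimizing (4) means *choosing the output closest to $m$*. If all outputs have norm at most $2R$, then on the event of the theorem the chosen one has squared error within $10\epsilon R^2$ of the best in the list. For fixed $\rho$, this selection is consistent whenever $\log L=o(\sqrt M)$.

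We next allow an arbitrary matrix and measure the error against the noiseless measurements $\theta=\Phi x^*$. Put $R=\sigma\sqrt M$ and $s^2=1/(2T\sqrt M)$. The split keeps $\Phi$, draws $w\sim\mathcal N(0,\sigma^2I)$, and returns

$$u'=u+sw,\qquad z=u-w/s. \tag{6}$$

The directions are the normalized nonzero residuals of each run, and $m_0$ is the measurement vector of $D_0$. We report

$$\hat F=f(\hat x)-2\langle u-\Phi\hat x,\;u-m\rangle+M\sigma^2 .$$

**Theorem 3.** *Let $\Phi$ and $x^*$ be arbitrary and deterministic, and let (5) hold with $\Lambda=\sqrt M$. For every algorithm, with probability at least $1-24/(\epsilon^2T)$, all outputs satisfy*

$$\big|\hat F-\|\Phi(\hat x-x^*)\|^2\big|\le\Delta:=\epsilon\Big(2\sqrt{M\sigma^2f(\hat x)}+M\sigma^2\Big).$$

In the setting of [1], where $x^*$ and $\hat x$ are $K$-sparse and $\Phi$ has restricted isometry constants $\tilde\mu_{2K}$ and $\tilde L_{2K}$, this gives the two-sided guarantee

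$$\frac{\hat F-\Delta}{\tilde L_{2K}}\le\|\hat x-x^*\|^2\le\frac{\hat F+\Delta}{\tilde\mu_{2K}}.$$

For $\Phi=I$, it estimates the realized loss of an arbitrary denoiser.

Gaussian matrices are not essential for estimating $\|\hat x-x^*\|^2$. A third split, which overwrites a few random measurements, gives the following.

**Theorem 4.** *Let the rows of $\Phi$ be iid from a law that we can sample, with $\mathbb E\,\Phi^T\Phi=I$. Suppose that $\mathbb E\,u_1^4\le\kappa\sigma^4$ for a known $\kappa$. Let $0<\delta<1$ and $T=\lceil24\sqrt\kappa/(\epsilon^2\delta)\rceil$. If $M\ge M_0(\epsilon,\delta,\kappa,L)$, there is a split with the following property. For every algorithm, with probability at least $1-\delta$, the estimate (4) satisfies (2) for all outputs, with $R=\sigma\sqrt M$.*

This covers random sign matrices at bounded signal-to-noise ratio. It also covers rows sampled with replacement from an orthogonal transform, for signals that meet the moment condition.

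Theorem 2 weakens at high signal-to-noise ratio. For sparse signals, centering at a pilot estimate removes this restriction and reaches the near-oracle scale.

**Corollary 5.** *There are absolute constants $C,c'>0$ such that the following holds. Let $\Phi$ be as in Theorem 2, let $x^*$ be $K$-sparse with arbitrary amplitudes, and let $M\ge CK\log N$ be even, with $K$ known. Suppose that*

$$1\le T\le \frac{c'\epsilon^2K\log N}{\sqrt M\,\log(2LM)}.$$

*For every algorithm, one linear program and fewer than $T$ re-runs give estimates such that, with probability at least $1-24/(\epsilon^2T)-2/N$, all outputs satisfy*

$$\big|\hat E-\|\hat x-x^*\|^2\big|\le\epsilon\big(\|\hat x-x^*\|^2+CK\sigma^2\log N\big).$$

When $K\log N\gg\sqrt M\log(2LM)$, the slack of order $K\sigma^2\log N$ in [1] thus shrinks to a vanishing fraction of itself, and the guarantee becomes two-sided.

For fixed $L$ and $K\le N^{1/3}$, this range is optimal up to the logarithm. Indeed, if $K\log N\le\sqrt M$, no test reliably separates $x^*=0$ from $K$-sparse signals whose energy is a small constant times $K\sigma^2\log N$ [19]. So the conclusion fails there even for the algorithm $\hat x=0$.

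The proofs of this section are in Appendix A.

## 4. LOWER BOUNDS

In this section $\Phi$ is as in Theorem 2, $M\sigma^2=1$, and both $x^*$ and $\hat x$ are coordinate vectors. The squared error is therefore $0$ or $2$. Theorem 2, with $R=1$ and $\epsilon=1/4$, decides between the two with failure probability $O(\log M/\sqrt M)$.

**Re-runs are necessary.** The bounds of [1] use only the data and the output. That information cannot determine the error.

**Theorem 6.** *Fix $M$ and let $N$ be sufficiently large. For every rule $\hat E$ that sees only $(\Phi,u,\hat x)$, there are an algorithm and a coordinate vector $x^*$ for which $\big|\hat E-\|\hat x-x^*\|^2\big|\ge1$ with probability at least $1/3$.*

**The confidence is optimal.** Holding out a fixed fraction of the measurements gives exponentially small failure probability. For a run on all the data this is impossible, even with full knowledge of the algorithm and unlimited computation.

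**Theorem 7.** *Let the algorithm return the coordinate vector with the least data error. For every sufficiently large $M$ there is an $N$ such that, for every estimator $\hat E$, some coordinate vector $x^*$ gives*

$$\mathbb P\Big(\big|\hat E-\|\hat x-x^*\|^2\big|\ge1\Big)\ge\frac{10^{-4}}{\sqrt M}.$$

Both theorems are proved in Appendix B.

## 5. CONCLUSIONS

In Gaussian noise, and in the regimes above, the realized error of any recovery algorithm can be estimated from the data it was run on. The ability to re-run the algorithm replaces smoothness, stability and held-out measurements.

Several questions remain. At fixed confidence and fixed $\rho$ and $L$, our accuracy is $M^{-1/8}$ up to logarithms. Theorem 7 settles the failure probability at fixed accuracy, but not this exponent. We have not optimized constants or tested the procedure numerically. Noiseless measurements are not covered, and our estimates of $\|\hat x-x^*\|^2$ need the law of the rows.

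## A. PROOF OF THEOREMS 2–4 AND COROLLARY 5

### A.1. Counting mistakes

Call a pair $(V,m)$ *wrong* if $|\langle v,\theta-m\rangle|>\tau$ for some $v\in V$. Let $h_j(D)$ be the probability that $(V,m)$ is wrong when $V$ comes from a run on $D$ and $m$ comes from the procedure applied to $D$ with $J=j$. We must bound

$$q=\frac1T\sum_{j<T}\mathbb E_\sigma h_j(D).$$

For the analysis, form a *chain*. Draw $D_T$ from any law, split it repeatedly down to $D_0$, and perform step 3 for all $j<T$. Let $\mathcal B$ be the event that $|\langle v,z_j-\theta\rangle|>\tau/4$ for some $j<T$ and $v\in V_j$.

**Lemma 8.** *Every chain satisfies*

$$\frac1T\sum_{j<T}\mathbb E\,h_j(D_j)\le\frac{16\,\mathbb E\|\theta-m_0\|^2}{3\tau^2T}+\mathbb P(\mathcal B).$$

*Proof.* Given $D_j$, the pair $(V_j,m_j)$ is generated exactly as in the definition of $h_j$. So $\sum_j\mathbb E\,h_j(D_j)$ is the expected number of wrong pairs in the chain.

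Suppose that $\mathcal B$ does not occur. A wrong pair then has an observed discrepancy above $3\tau/4$, and so causes an update. For any update, in direction $v$, write $e=\langle v,\theta-m_j\rangle$ and $\xi=\langle v,z_j-\theta\rangle$. Then $|e+\xi|>3\tau/4$ and $|\xi|\le\tau/4$, so $|e|>\tau/2$. Therefore

$$\|\theta-m_{j+1}\|^2=\|\theta-m_j\|^2-e^2+\xi^2\le\|\theta-m_j\|^2-\tfrac3{16}\tau^2 .$$

There are thus at most $16\|\theta-m_0\|^2/(3\tau^2)$ wrong pairs. On $\mathcal B$ there are at most $T$. $\square$

### A.2. The Gaussian splits

**Lemma 9.** *In the settings of Theorems 2 and 3, the following hold.*

*(a) The split maps model (1) to model (1) with the same signal and a higher noise level. There is a chain whose levels are all close and at least $\sigma$, and a chain whose levels are all close and at most $\sigma$.*

*(b) Suppose the levels before and after a split are close. Let $v$ be a unit vector determined by $D'$ and independent coins. For an absolute constant $C_0$ and all $1\le t\le M$,*

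$$\mathbb P\Big(|\langle v,z-\theta\rangle|>C_0R\sqrt{Tt/\Lambda}\Big)\le5e^{-t}.$$

*Proof.* Denote the levels before and after the split by $\nu$ and $\nu'$. We use the standard bound $\mathbb P(\chi^2_M>5M)\le e^{-M}$.

*Split (3).* Put $\Psi=s\Phi-\gamma W$. Then $\Phi'$ and $\Psi$ are independent copies of $\Phi$, and $\Phi=\gamma\Phi'+s\Psi$. Hence

$$u'=\Phi'x^*+n',\qquad n'=(s\Psi x^*+n)/\gamma,$$

where $n'$ is white Gaussian noise independent of $\Phi'$. The total energy $\|x^*\|^2+M\nu^2$ is multiplied by $\gamma^{-2}=e^{\alpha/T}$.

Let $P=\|x^*\|^2+M\sigma^2$. Start one chain at total energy $P$ and the other at $Pe^{-\alpha}$. Every energy along them differs from $P$ by at most $2\alpha P\le M\sigma^2/(2\sqrt M)$. This proves (a).

For (b), Gaussian regression in each row gives

$$\Psi=\frac{s}{\gamma M\nu'^2}\,n'x^{*T}+\tilde\Psi .$$

Here $\tilde\Psi$ is independent of $(\Phi',n')$ and has iid centered Gaussian rows with covariance at most $I/M$. Since $z=(\gamma/s)\Psi^Tu'$,

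$$\langle v,z-x^*\rangle=\zeta\,\langle v,x^*\rangle+\frac\gamma s\langle\tilde\Psi v,u'\rangle,\qquad \zeta=\frac1M\sum_{i=1}^M\Big(\frac{n_i'u_i'}{\nu'^2}-1\Big).$$

Each summand is a centered product of Gaussians with variances $1$ and at most $1+2\rho$. By Bernstein's inequality, $\zeta^2\le C(1+\rho)t/M$ except with probability $2e^{-t}$, for an absolute $C$. As $(1+\rho)/M\le1/\Lambda$, the first term has the required size.

Given $D'$ and $v$, the second term is a centered Gaussian with variance at most $(\gamma/s)^2\|u'\|^2/M$. We have $(\gamma/s)^2\le T/\alpha$. Also $\|u'\|^2\le7.5(1+\rho)M\sigma^2$ except with probability $e^{-M}$. The variance is then at most $30R^2T/\Lambda$, and the Gaussian tail bound proves (b).

*Split (6).* Here $n'=n+sw$ and $\nu'^2=\nu^2+s^2\sigma^2$. Starting at the variances $\sigma^2$ and $\sigma^2(1-1/(2\sqrt M))$ proves (a). Gaussian regression gives

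$$z-\theta=n-w/s=\beta n'+g,\qquad \beta=\frac{\nu^2-\sigma^2}{\nu'^2}.$$

The vector $g$ is white Gaussian noise independent of $n'$, with variance at most $\nu^2+\sigma^2/s^2\le4R^2T/\Lambda$. Moreover $|\beta|\le1/\sqrt M$, so $\|\beta n'\|^2\le7.5\sigma^2\le7.5R^2/\Lambda$ except with probability $e^{-M}$. This proves (b). $\square$

### A.3. Theorems 2 and 3

Take $t=\log(13LM)$. For a small enough $c$, condition (5) gives

$$t\le M,\qquad T\le\Lambda\le\sqrt M,\qquad C_0\sqrt{Tt/\Lambda}\le\epsilon/4 .$$

In both chains of Lemma 9, a union bound then gives $\mathbb P(\mathcal B)\le5LTe^{-t}\le5/(13T)$. In both settings we also have $\mathbb E\|\theta-m_0\|^2\le1.5R^2$.

For each $j$, the levels of $D_j$ in the two chains lie on opposite sides of $\sigma$. Apply Lemma 1 to $h_j$, average over $j$, and use Lemma 8 for each chain:

$$q\le2.6\Big(\frac{8}{\epsilon^2T}+\frac5{13T}\Big)\le\frac{22}{\epsilon^2T}.$$

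The estimation errors are

$$\hat E-\|\hat x-x^*\|^2=2\langle\hat x,x^*-m\rangle+\big(\|u\|^2-\mathbb E\|u\|^2\big), \tag{7}$$

$$\hat F-\|\Phi(\hat x-x^*)\|^2=2\langle u-\Phi\hat x,\,m-\Phi x^*\rangle+\big(M\sigma^2-\|n\|^2\big). \tag{8}$$

Except with probability $q$, the first terms are at most $2\epsilon R\|\hat x\|$ and $2\epsilon R\sqrt{f(\hat x)}$ in absolute value, for all outputs. The second terms have variances $2P^2/M$ and $2M\sigma^4$. Each is at most $2R^4/\Lambda^2\le2R^4/T$ in its setting. By Chebyshev's inequality, each second term exceeds $\epsilon R^2$ in absolute value with probability at most $2/(\epsilon^2T)$. Both theorems follow. $\square$

### A.4. Theorem 4

Rescale so that $M\sigma^2=1$. Let $a_i$ be $\sqrt M$ times the $i$th row of $\Phi$, and put $y_i=\sqrt M u_i$ and $\mu_i=\langle a_i,x^*\rangle$. Then $\mathbb E\,a_ia_i^T=I$ and $\mathbb E\mu_i^4\le\mathbb Ey_i^4\le\kappa$. In particular $\|x^*\|^2\le\sqrt\kappa$. Set

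$$B=8\sqrt\kappa/\epsilon,\qquad b=\lceil256\,LTB^2/(\epsilon^2\delta)\rceil .$$

The split performs $b$ overwrites. Each picks a position independently and uniformly, and replaces its pair by a fresh row and an independent $\mathcal N(0,1)$ measurement. The proxy $z$ is the average of $[y]_B\,a$ over the $b$ removed pairs $(a,y)$, where $[y]_B$ is $y$ clipped to $[-B,B]$. The directions and $m_0=0$ are as in Theorem 2.

Start a chain from model (1). Except with probability $(Tb)^2/M$, no position is picked twice. Condition on any such choice of positions. The pairs removed in producing $D_j$ are then iid genuine pairs, independent of $D_j$.

For a unit vector $v$, the Cauchy–Schwarz inequality bounds the bias of $\langle v,z_j\rangle$ by $(\mathbb E\,y^2\mathbf 1_{|y|>B})^{1/2}\le\sqrt\kappa/B=\epsilon/8$. Its variance is at most $B^2/b$. Chebyshev's inequality and a union bound give

$$\mathbb P(\mathcal B)\le\delta/4+(Tb)^2/M .$$

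We now compare the law of $D_j$ with (1). After one overwrite, the density relative to (1) is $M^{-1}\sum_i\ell_i$, where $\ell_i=\exp(-y_i\mu_i+\mu_i^2/2)$. Given $a_i$, the variable $\ell_i$ has mean $1$ and second moment $e^{\mu_i^2}$.

Split $\ell_i-1$ according to whether $\mu_i^2\le\frac12\log M$. The first part is centered, with variance at most $\sqrt M$. The second has absolute mean at most $2\,\mathbb P(\mu_i^2>\frac12\log M)$. So one overwrite moves the law, in total variation, by at most

$$\eta=\tfrac12M^{-1/4}+4\kappa/\log^2M .$$

Markov kernels contract total variation, so the law of every $D_j$ is within $Tb\eta$ of (1). Lemma 8 now gives

$$q\le\frac{16\sqrt\kappa}{3\epsilon^2T}+\frac\delta4+\frac{(Tb)^2}M+Tb\eta\le\frac\delta2+\frac{(Tb)^2}M+Tb\eta .$$

The last term in (7) exceeds $\epsilon$ in absolute value with probability at most $\kappa/(\epsilon^2M)$. Since $T$ and $b$ do not depend on $M$, the total failure probability is at most $\delta$ for $M\ge M_0(\epsilon,\delta,\kappa,L)$. $\square$

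### A.5. Corollary 5

We use the following standard guarantee. For a Gaussian matrix with at least a sufficiently large constant times $K\log N$ rows, the Dantzig selector has squared error $O(K\sigma^2\log N)$ on any $K$-sparse signal, with probability at least $1-2/N$ [18]. Apply it to the first half of the measurements. It returns $\bar x$ with $\|\bar x-x^*\|^2\le R^2:=C_1K\sigma^2\log N$, with that probability.

Condition on a first half for which this holds. From the second half $(\Phi_2,u_2)$, form the data $\sqrt2\,(\Phi_2,\,u_2-\Phi_2\bar x)$. They follow the model of Theorem 2, with $M/2$ rows, noise variance $2\sigma^2$ and signal $x^*-\bar x$.

Define a new algorithm on such data. It undoes the transformation, restores the first half, runs the given algorithm, and subtracts $\bar x$ from each output. On the observed data, its errors are exactly those of the original run.

For $C\ge4C_1$ we have $\rho\le1$ and $\Lambda\ge C_1K\log N/(6\sqrt M)$, so (5) holds for a small enough $c'$. Writing $E=\|\hat x-x^*\|^2$, Theorem 2 bounds the estimation error by

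$$\epsilon R\,(2\|\hat x-\bar x\|+R)\le\epsilon R\,(2\sqrt E+3R)\le\epsilon\,(E+4R^2).\qquad\square$$

## B. PROOF OF THEOREMS 6 AND 7

Let $\mathbb P_i$ be the law of the data when $x^*=e_i$. Under the reference law $\mathbb P_0$, let $u\sim\mathcal N(0,2I/M)$ be independent of $\Phi$. With $\Phi_i$ the $i$th column, the density of $\mathbb P_i$ relative to $\mathbb P_0$ is

$$Z_i=2^{M/2}\exp\Big(-\frac M2\|u-\Phi_i\|^2+\frac M4\|u\|^2\Big).$$

The vector $u$ has the same law under all these measures. Under $\mathbb P_0$, the $Z_i$ are iid given $u$.

*Proof of Theorem 6.* Draw $i$ uniformly and set $x^*=e_i$. In the first experiment the algorithm is the constant map with value $e_i$. In the second it returns $e_k$ with probability $Z_k/\sum_lZ_l$. By Bayes' rule, $(\Phi,u,\hat x)$ has the same law in both experiments.

The squared error is $0$ in the first experiment. In the second it is $2$, except with probability $\eta_N=\mathbb E_{\mathbb P_1}[Z_1/\sum_lZ_l]$. Under $\mathbb P_1$ and given $u$, the variables $Z_2,Z_3,\dots$ are iid and positive. Hence $\eta_N\to0$ by dominated convergence.

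The rule fails in the first experiment if $\hat E\ge1$. It fails in the second if $\hat E<1$ and the squared error is $2$. One of the two failure probabilities is therefore at least $(1-\eta_N)/2\ge1/3$. Fixing a suitable $i$ completes the proof. $\square$

*Proof of Theorem 7.* The algorithm returns $e_{\hat\imath}$, where $\hat\imath$ maximizes $Z_i$. No number is at distance less than $1$ from both $0$ and $2$. So the failure probability, averaged over the $N$ signals, is at least

$$\frac1N\,\mathbb E_{\mathbb P_0}\min\Big(Z_{\hat\imath},\ \sum_{i\ne\hat\imath}Z_i\Big). \tag{9}$$

We first choose $N$. Under $\mathbb P_1$, the variable $Y=\log Z_1$ equals $\frac M2\log2$ plus half the difference of two $\chi^2_M$ variables. Its variance is therefore at most $2M$. Let $g(u)$ be its conditional median given $u$. The joint law of $(Y,u)$ does not depend on $N$.

With probability at least $1/4$, both $Y\ge g(u)$ and $|Y-\frac M2\log 2|\le3\sqrt M$ hold. This range is covered by at most $8\sqrt M$ intervals $(k-1,k]$. So for large $M$ there is an integer $k\ge1$ with

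$$\mathbb E\big[\pi(u)\mathbf 1_{g(u)\le k}\big]\ge\frac1{32\sqrt M},\qquad \pi(u)=\mathbb P_1(k-1<Y\le k\mid u). \tag{10}$$

Put $H=\lceil e^k\rceil$ and $N=2H$. Work under $\mathbb P_0$, and condition on a value of $u$ with $g(u)\le k$.

Each $Z_i$ exceeds $e^{k-1}$ with probability at least $e^{-k}\pi(u)$. So one of the first $H$ does so with probability at least $1-e^{-\pi(u)}\ge\pi(u)/2$.

Let $S=\sum_{i>H}Z_i\mathbf 1_{Z_i\le e^k}$. Its mean is $\bar S=H\,\mathbb P_1(Y\le k\mid u)\ge H/2$, and its variance is at most $e^k\bar S\le2\bar S^2$. By the Paley–Zygmund inequality, $S\ge H/4$ with probability at least $1/12$.

These two events are conditionally independent. When both occur, the minimum in (9) is at least $\min(e^{k-1},H/4)\ge H/6$, whichever half contains $\hat\imath$. By (10), the quantity (9) is at least

$$\frac1{2H}\cdot\frac H6\cdot\frac1{24}\cdot\frac1{32\sqrt M}>\frac{10^{-4}}{\sqrt M}.\qquad\square$$

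## C. REFERENCES

[1] R. Giryes and V. Cevher, "Online performance guarantees for sparse recovery," in *ICASSP*, 2011.

[2] R. Ward, "Compressed sensing with cross validation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[3] T. T. Cai and Z. Guo, "Accuracy assessment for high-dimensional linear regression," *Annals of Statistics*, vol. 46, 2018.

[4] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, vol. 9, 1981.

[5] M. Bayati, M. A. Erdogdu, and A. Montanari, "Estimating LASSO risk and noise level," in *NIPS*, 2013.

[6] P. C. Bellec, "Out-of-sample error estimation for M-estimators with convex penalty," *Information and Inference*, vol. 12, 2023.

[7] P. C. Bellec and K. Tan, "Uncertainty quantification for iterative algorithms in linear models with application to early stopping," preprint, 2024.

[8] R. J. Tibshirani, "Degrees of freedom and model search," *Statistica Sinica*, vol. 25, 2015.

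[9] M. Kearns and D. Ron, "Algorithmic stability and sanity-check bounds for leave-one-out cross-validation," *Neural Computation*, vol. 11, 1999.

[10] L. Breiman, "The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[11] X. Tian, "Prediction error after model search," *Annals of Statistics*, vol. 48, 2020.

[12] N. L. Oliveira, J. Lei, and R. J. Tibshirani, "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," *Electronic J. Statistics*, vol. 18, 2024.

[13] S. Bates, T. Hastie, and R. Tibshirani, "Cross-validation: What does it estimate and how well does it do it?," *J. Amer. Statist. Assoc.*, vol. 119, 2024.

[14] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[15] D. P. Helmbold and M. K. Warmuth, "On weak learning," *J. Comput. Syst. Sci.*, vol. 50, 1995.

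[16] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," in *ICML*, 2020.

[17] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[18] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when p is much larger than n," *Annals of Statistics*, vol. 35, 2007.

[19] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electronic J. Statistics*, vol. 6, 2012.
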